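# The Exact Corruption Threshold for Linear Convergence in Quantized Distributed Aggregative Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth, strongly convex aggregative optimization over a fixed, known, strongly connected digraph. Each link carries one of $q$ symbols per time step, and an adversary may alter an asymptotic fraction $\alpha$ of the symbols on every link. Local computation is unrestricted. We prove that linear convergence to the exact optimum can be guaranteed if and only if
$$\alpha<\alpha^*=\frac{1-1/q}{\nu(\mathcal G)},$$
where $\nu(\mathcal G)$ is the fractional minimum number of links in a strongly connected spanning subgraph. For $\alpha^*<\alpha<1/2$, the best error that can be guaranteed at time $k$ is $\exp(-\Theta(\ln^2k))$. For $\alpha\ge1/2$, convergence cannot be guaranteed. The lower bounds place no restriction on the form of the algorithm, and they already hold for scalar problems with condition number at most three.

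## 1. INTRODUCTION

In resource allocation, formation control and placement problems, the cost of an agent depends on its own decision and on a summary of all decisions. Aggregative optimization [2] models this situation as
$$
\min_{\boldsymbol x\in\mathbb R^{Nn}}f(\boldsymbol x):=\sum_{i=1}^Nf_i(x_i,\chi(\boldsymbol x)),\qquad \chi(\boldsymbol x):=\frac1N\sum_{i=1}^Ng_i(x_i),\tag{1}
$$
where only agent $i$ knows $f_i:\mathbb R^n\times\mathbb R^r\to\mathbb R$ and $g_i:\mathbb R^n\to\mathbb R^r$. Gradient tracking and its accelerated versions solve (1) at a linear rate [2, 3]. Chen and Liang [1] showed that a linear rate is retained when each message belongs to a finite alphabet. Similar results hold for other distributed problems [4, 5].

These quantized algorithms transmit successive corrections and rely on their arriving intact. This paper asks how much corruption is compatible with linear convergence, and what can be achieved when there is more.

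The closest results come from interactive coding [6]. On a fixed network, independent channel noise costs only a constant slowdown [7]. Adversarial noise between two parties was studied in [8, 9, 10]. In particular, Braverman and Efremenko [9] showed that, over large alphabets, a protocol can be list decoded at constant rate when the two error fractions sum to less than one. Hoza and Schulman [11] considered networks with an error budget on each link and protocols of fixed length. On a strongly connected graph, they tolerate a fraction of order $1/N$ with a slowdown depending only on the graph. They also show that this order is optimal for black-box simulations making polynomially many queries.

Three difficulties remain for problem (1). i) A bound on black-box simulation does not apply to algorithms that exploit convexity. ii) To reach an exact threshold, the agents must use whichever links are currently reliable, without knowing which these are. iii) The rate attainable above the threshold has to be identified. The contributions of this paper are as follows.

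- We give a deterministic algorithm that converges linearly for every $\alpha<\alpha^*$ (Theorem 3.6). Each agent broadcasts one symbol per step, as in [1]. The main step is a constant-rate simulation of multi-party protocols that reaches the exact threshold on every strongly connected digraph.
- We prove that no algorithm converges linearly for $\alpha\ge\alpha^*$, even if it sends different symbols to different neighbors (Theorem 3.10).
- We determine the order of the optimal error above the threshold. It is $\exp(-\Theta(\ln^2k))$ throughout $\alpha^*<\alpha<1/2$, and convergence fails at $1/2$ (Theorems 3.8 and 3.10).

These results concern communication. Our codes are obtained by random coding, and we do not claim that they can be decoded efficiently.

Section 2 formulates the problem. Section 3 presents the algorithms, their analysis and the lower bounds. Section 4 illustrates the threshold, and Section 5 concludes. Four lemmas are proved in the Appendix.

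## 2. PRELIMINARIES AND PROBLEM FORMULATION

### 2.1. Basic notations and notions

The Euclidean norm is $\|\cdot\|$, and $\log$ has base two. The alphabet is $\mathbb Z_q$ with $q\ge2$, and
$$p:=1-1/q .$$
We write $\nabla_xf_i$ and $\nabla_zf_i$ for the two partial gradients of $f_i$, and $\nabla g_i\in\mathbb R^{n\times r}$ for the transposed Jacobian of $g_i$. The first $m$ bits of a sequence $\sigma$ are denoted by $\sigma[m]$.

We use the random-coding bound for list decoding and the Gilbert–Varshamov bound.

**Lemma 2.1** [12]. Let $\beta<p$. There are $\varrho>0$ and an integer $L_0$ such that, for all large $\Delta$, some code in $\mathbb Z_q^\Delta$ has $2^{\lfloor\varrho\Delta\rfloor}$ words and at most $L_0$ words in any Hamming ball of radius $\beta\Delta$. If $\beta<p/2$, one can take $L_0=1$.

### 2.2. Graph theory

The network is a digraph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,N\}$ and $N\ge2$.

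**Assumption 1.** The graph $\mathcal G$ is fixed, strongly connected and known to the agents.

For a nonempty proper subset $S\subset\mathcal V$, let $\partial S$ be the set of links directed out of $S$. Define
$$
\nu=\nu(\mathcal G):=\min\Big\{\sum_{e\in\mathcal E}z_e:\ z\ge0,\ \sum_{e\in\partial S}z_e\ge1\text{ for all such }S\Big\},\qquad \alpha^*:=\frac p\nu.\tag{2}
$$

**Lemma 2.2.** Under Assumption 1, the following hold.

i) $N\le\nu\le2(N-1)$. The lower bound is attained if $\mathcal G$ has a directed Hamiltonian cycle, and the upper bound if $\mathcal G$ is a bidirectional tree.

ii) There is a probability distribution $(y_S)$ on the nonempty proper subsets such that $\sum_{S:\,e\in\partial S}y_S\le1/\nu$ for every link $e$.

*Proof.* The sets $\partial\{i\}$ are disjoint, so $\nu\ge N$. The indicator of any strongly connected spanning subgraph is feasible in (2). This applies to a Hamiltonian cycle and to the union of an in-tree and an out-tree with a common root. In a bidirectional tree every link is itself a set $\partial S$. Part ii) is linear programming duality, with the dual optimum divided by $\nu$. ∎

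### 2.3. Problem formulations

**Assumption 2.** The functions $f_i,g_i$ are continuously differentiable, and for known constants $0<\mu\le l$:

i) $f$ is $\mu$-strongly convex and $\nabla f$ is $l$-Lipschitz;

ii) $\nabla f_i$ is $l$-Lipschitz and $\|\nabla g_i\|\le l$;

iii) the minimizer $\boldsymbol x^*$ and the vectors $g_i(0)$ and $\nabla f_i(0,0)$ have norm at most $l$.

At each time $k=1,2,\dots$, agent $i$ sends a symbol on each outgoing link, receives a symbol on each incoming link, and outputs an estimate $x_i(k)$. An *algorithm* specifies the sent symbols and the estimates as arbitrary measurable functions of $(f_i,g_i)$ and of the symbols already received. It may depend on $\mathcal G,q,\alpha$, the dimensions and the constants in Assumption 2.

A *noise pattern* adds an element of $\mathbb Z_q$ to each transmitted symbol. It has *rate at most $\alpha$* if, for every link $e$,
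$$
\limsup_{k\to\infty}\frac{\#\{t\le k:\text{the symbol on }e\text{ at time }t\text{ is altered}\}}{k}\le\alpha .
$$
An algorithm must work for all such patterns. This includes an adversary who knows the costs and the whole execution.

**Example 1** (One error). The decoder of [1] adds each received correction, suitably scaled, to its previous estimate. A single wrong symbol therefore leaves a permanent offset between the encoder's and the decoder's copies of that estimate.

**Example 2** (A rotating jammer). On a directed ring, suppose that one link at a time delivers random symbols, and that the jammed link changes rarely. Each link is then altered only about a fraction $p/N$ of the time, so long messages can still be delivered. However, a question and its answer need the whole ring, and the ring is always broken somewhere. Theorem 3.10 shows that this destroys linear convergence.

## 3. MAIN RESULT

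### 3.1. Distributed quantized algorithm

**Quantizer.** We first describe the computation to be protected, in which the agents take turns announcing bits. Agent $i$ *owns* the positions $m\equiv i\pmod N$. After a string $w$, the owner $i$ of the next position announces a bit $\phi_i(w)$. This generates an infinite sequence $\sigma$. The following lemma uses differential quantization with a decaying scale, as in [1, 4].

**Lemma 3.1.** Under Assumption 2, there are maps $\phi_i$ and $\xi_i$, determined by $(f_i,g_i)$, such that
$$\big\|[\xi_i(\sigma[m])]_{i\in\mathcal V}-\boldsymbol x^*\big\|\le C\theta^m\qquad(m\ge0),$$
where $C$ and $\theta<1$ depend only on $N,r,\mu,l$.

*Proof.* See Appendix 6.1. ∎

Call a string *$i$-consistent* if each of its bits owned by $i$ is the value of $\phi_i$ on the preceding bits. A string that is $i$-consistent for all $i$ is a prefix of $\sigma$.

**Stages.** Given $\beta>\alpha$, choose an integer $K\ge2$ with $\alpha K/(K-1)<\beta$. Stage $j$ consists of the times $K^{j-1}<k\le K^j$, and its length is denoted by $\Delta_j$. It is *regular* if every link suffers at most $\beta\Delta_j$ errors during it. Under noise of rate at most $\alpha$, all but finitely many stages are regular.

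We will carry out $\Omega(\Delta_j)$ turns of the computation in one regular stage. Two codes are needed. The first converts a sequence with few possible histories into a stream of fixed rate.

**Lemma 3.2.** Let $\mathcal S$ be a set of at most $2^{CT}$ sequences of length $T$, let $\eta>0$, and put $b=\lceil(C+2)/\eta\rceil$. There are a causal encoder emitting $b$ bits per step and a decoder with the following properties. On any $bt$ bits, the decoder returns either nothing or the $t$-th term of a member of $\mathcal S$. On the encoding of a member of $\mathcal S$, it returns the correct term at all but $\eta T$ steps.

*Proof.* See Appendix 6.2. ∎

The second is a version of the list tree codes of [9]. Label the edges of the complete $d$-ary tree of depth $T$ by words in $\mathbb Z_q^B$. A sender follows a path from the root and transmits its labels. Given the first $t$ received words, a node at depth $t$ is *listed* if, for every $s\le t$, the last $s$ labels on its path differ from the last $s$ received words in at most $(p-\eta)Bs$ places.

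**Lemma 3.3.** Let $0<\eta<p$, $d\ge2$, $A=\lceil\eta^{-2}\ln q\rceil$ and $B=\lceil2\eta^{-2}\ln(d+1)\rceil$. For every $T$ there is a labeling with the following properties.

i) For any received sequence, the paths to all listed nodes together contain at most $AT$ edges.

ii) If at most $E$ symbols are altered, the sender's node is unlisted at no more than $E/((p-\eta)B)$ steps.

*Proof.* See Appendix 6.3. ∎

It is essential below that $A$ does not depend on $d$.

**Logs.** Agent $i$ stores its answers in a *log*, which is a sequence of records $(a,w)$. If $a=0$, then $w$ has $i$ bits and the record denotes $w$. If $a\ge1$, then $w$ has $N$ bits, and the record denotes the string of the record $a$ places earlier, followed by $w$. Such relative pointers were introduced in [8]. The *price* of a record is
$$P(a)=N+1+2\log(a+1).$$
A record has a self-delimiting binary description of length at most its price.

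Given one log for each agent, their *trace* is obtained as follows. Start with the empty string. If exactly one of its two one-bit extensions is denoted in the log of the next position's owner, pass to that extension and repeat. Otherwise stop.

**Parameters.** Let $\alpha<\beta<\alpha^*$. The constants are chosen in the following order.

- Choose $\eta\in(0,p)$ and an integer $W>N$ such that
$$\kappa:=\frac{\beta}{p-\eta}+(N+2)\eta\quad\text{satisfies}\quad\nu\kappa<1-\frac NW.\tag{3}$$
- Take $A$ from Lemma 3.3. Put $L=\lceil A/\eta\rceil$ and $J=\big(N(WNL)^{N-1}\big)^{N-1}$.
- Put $C_0=2J+2$, and recursively $b_h=\lceil(C_h+2)/\eta\rceil$ and $C_{h+1}=NA(2b_h+4)$.
- Put $d=2^{b_0+\dots+b_{N-1}}$, and take $B$ from Lemma 3.3.

In a stage of length $\Delta$, let $T$ be the largest multiple of $W$ with $BT\le\Delta$. The agents perform $T$ *steps* of $B$ transmissions each. The steps are grouped into *windows* of length $W$, and logs change only between windows.

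At step $t$, agent $i$ holds sets $M_i^0(t),\dots,M_i^{N-1}(t)$ of pairs (agent, log). The superscript, called the *level*, counts the links that a pair is claimed to have crossed. The set $M_i^0(t)$ contains only the pair formed by $i$ and its current log.

> **Encoder.** For each level $h$, agent $i$ encodes the sequence $(M_i^h(t))_t$ at $b_h$ bits per step by Lemma 3.2, using the set $\mathcal S_i^h$ of Lemma 3.4 below. The $N$ outputs together select the next edge of the tree code. The agent broadcasts the label of this edge.

> **Decoder.** At each step, agent $i$ computes the listed nodes on each incoming link, and discards the list if it has more than $L$ entries. To each level of each remaining entry, it applies the sender's decoder from Lemma 3.2. For $h\ge1$, $M_i^h(t)$ is the union of all level-$(h-1)$ sets so obtained at earlier steps of the current window.

> **Algorithm 1.** Time is divided into epochs. Each starts with empty logs and no votes.
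>
> 1. During the first stage of the epoch, run the encoder and decoder. After the last step $t$ of each window, agent $i$ does the following.
>    - For every way of selecting one log of each other agent from $\bigcup_hM_i^h(t)$, it adds its own log and computes the trace $w$. If it owns the next position, it *nominates* $w\phi_i(w)$.
>    - It gives one vote to each distinct nominated string.
>    - It goes through these strings in lexicographic order. It appends a record for a string if the string's accumulated votes are at least the current price of that record.
> 2. Wait for a fixed number $h_0$ of stages. In the next $N-1$ stages, flood the final logs using the codes of Lemma 2.1 with $L_0=1$.
> 3. Compute the trace $w$ of these logs. Output $\xi_i(w)$ until the next epoch ends.

The first epoch starts at a sufficiently late fixed stage. An agent outputs zero if it has no estimate or if a decoding fails.

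The idea of responding to every candidate on a list comes from the two-party schemes of [9, 10]. Here the levels allow lists to be relayed over any route. The prices prevent false candidates from consuming more than a constant amount of bandwidth.

### 3.2. Convergence analysis

We first check that the encoder is well defined.

**Lemma 3.4.** There are sets $\mathcal S_i^h$, independent of the costs and the noise, with $|\mathcal S_i^h|\le2^{C_hT}$, such that $(M_i^h(t))_{t\le T}\in\mathcal S_i^h$ in every execution. Moreover, the log of agent $i$ has total price at most $JT$ and denotes only $i$-consistent strings, each at most once.

*Proof.* Let $\mathcal S_i^0$ consist of all histories of a growing log of agent $i$ whose total price is at most $JT$. A history is determined by the final log and the number of records at each step. Hence
$$|\mathcal S_i^0|\le2^{JT+1}\binom{JT+T}{T}\le2^{C_0T}.$$

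Suppose that the sets at level $h$, and thus their decoders, have been defined. For each link entering $i$, take any rooted subtree of the $2^{b_h}$-ary tree with at most $AT$ edges, and mark at most $L$ nodes at each positive depth. Treat the marked nodes as the level-$h$ components of the retained lists, and apply the decoder's union rule. Let $\mathcal S_i^{h+1}$ be the set of all resulting sequences.

A depth-first traversal describes a rooted subtree with $s$ edges by $2s$ letters from an alphabet of size $2^{b_h}+1$. The number of marked subtrees per link is therefore at most
$$\sum_{s\le AT}(2^{b_h}+1)^{2s}2^s\le2^{(2b_h+4)AT}.$$
This gives $|\mathcal S_i^{h+1}|\le2^{C_{h+1}T}$. By induction on $h$, every term of a member of $\mathcal S_i^h$ contains at most $(WNL)^h$ pairs.

Now consider an execution, step by step. By Lemma 3.3 i), the projections of the retained lists onto any level form marked subtrees of the above kind. Thus the histories at positive levels stay in the prescribed sets. Consequently an agent forms at most $J$ traces per window, and casts at most $JT$ votes in all.

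A nominated string is $i$-consistent, because its earlier bits owned by $i$ came from the log of $i$. It is not yet recorded, since otherwise the trace would have continued. Each record is thus paid for by the votes of a different string. The total price is at most $JT$, and the level-zero history stays in $\mathcal S_i^0$. ∎

The next lemma is where $\nu$ enters.

**Lemma 3.5.** There is $c>0$ such that, if the first stage of an epoch is regular and sufficiently long, then $\sigma[m]$ is recorded by the owner of position $m$ for every $m\le cT$.

*Proof.* **Step 1.** Call a link *good* at step $t$ if the sender's node belongs to the retained list and all $N$ of its streams decode correctly at that step. Otherwise call it *bad*.

By Lemma 3.3 ii), the sender's node is unlisted at no more than $\beta(T+W)/(p-\eta)$ steps. By Lemma 3.3 i), the list is discarded at no more than $AT/L\le\eta T$ steps. Lemma 3.2 excludes at most $N\eta T$ further steps. For large $T$, every link is therefore bad at no more than $\kappa T$ steps.

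**Step 2.** Call a window *complete* if, at its last step, every agent holds the true current log of every other agent.

Fix a window and a source $i$. Set $S_t=\{i\}$ at the first step, and obtain $S_{t+1}$ by adding the heads of the good links leaving $S_t$. By induction, each member of $S_t$ holds the true log of $i$ at a level at most $|S_t|-1$.

If the window is incomplete, then for some source $S_t$ remains a proper subset. It can grow at most $N-2$ times. Hence, during at least $W-N$ steps, all links of $\partial S_t$ are bad.

Let $z$ attain the minimum in (2). At each such step the bad links have total $z$-weight at least one. Summing over the steps gives
$$
(W-N)\,\#\{\text{incomplete windows}\}\le\sum_ez_e\,\#\{t:e\text{ is bad at }t\}\le\nu\kappa T.
$$
By (3), at least $c_1T$ windows are complete, where
$$c_1=\frac1W-\frac{\nu\kappa}{W-N}>0.$$

**Step 3.** Let $m$ be the largest integer such that $\sigma[1],\dots,\sigma[m]$ are all recorded by their owners at the end. At any time, the trace of the true logs is a prefix of $\sigma$ of length at most $m$. After a complete window, the owner of the next position computes this trace and nominates its true extension. The strings $\sigma[1],\dots,\sigma[m+1]$ therefore receive at least $c_1T$ votes together.

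For $s\le m$, let $a_s$ be the pointer in the record of $\sigma[s]$, and put $a_{m+1}=JT$. The pointer needed to record a given string can only increase with time. A recorded string is never nominated again. Thus $\sigma[s]$ receives at most $P(a_s)+1$ votes, for every $s\le m+1$.

For a fixed owner, the pointers $a_s$ with $s\le m$ form a chain in its log. They sum to at most the number of its records, which is at most $JT$. Therefore $\sum_{s\le m+1}a_s\le(N+1)JT$. By concavity of the logarithm,
$$
c_1\le\frac{m+1}{T}\left(N+2+2\log\Big(1+\frac{(N+1)JT}{m+1}\Big)\right).
$$
The right side tends to zero with $(m+1)/T$. This ratio is consequently bounded below by a positive constant, which proves the lemma. ∎

**Theorem 3.6.** Let Assumptions 1 and 2 hold, and let $\alpha<\alpha^*$. There is $\gamma<1$, depending only on $\mathcal G,q,\alpha,r,\mu,l$, such that for every noise pattern of rate at most $\alpha$, Algorithm 1 satisfies
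$$\|\boldsymbol x(k)-\boldsymbol x^*\|\le\gamma^k\quad\text{for all sufficiently large }k.$$

*Proof.* Since $\nu\ge2$, we have $\beta<p/2$, so Lemma 2.1 applies with $L_0=1$. Consider an epoch starting at stage $j$. By Lemma 3.4, any collection of its final logs can be described by $N(J\Delta_j+1)$ bits. Choose the constant $h_0$ so that this is at most $\lfloor\varrho\Delta_{j+h_0+1}\rfloor$.

In every sufficiently late epoch all stages are regular. Flooding then delivers all logs correctly. By Lemma 3.5, their trace is a prefix of $\sigma$ of length $\Omega(\Delta_j)$.

An epoch has $N+h_0$ stages. At time $k$, the last completed epoch therefore began with a stage of length $\Omega(k)$. Lemma 3.1 gives the conclusion. ∎

**Remark 3.7.** If each link suffers at most $\alpha k+E_0$ errors up to every time $k$, then all stages longer than a constant times $E_0+1$ are regular. The bound then holds after $O(E_0+1)$ time steps, and the algorithm need not know $E_0$. Also, Lemmas 3.4 and 3.5 hold for arbitrary maps $\phi_i$, so the scheme protects any finite-bit protocol with a constant slowdown.

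### 3.3. Convergence above the threshold

Above $\alpha^*$, the agents can still exchange long messages, but only a bounded number of times while time grows by a constant factor. They can use each exchange to answer all short continuations in advance.

**Theorem 3.8.** Let Assumptions 1 and 2 hold, and let $\alpha<1/2$. There are a deterministic broadcast algorithm and $c>0$, depending only on $\mathcal G,q,\alpha,r,\mu,l$, such that for every noise pattern of rate at most $\alpha$,
$$\|\boldsymbol x(k)-\boldsymbol x^*\|\le\exp(-c\ln^2k)\quad\text{for all sufficiently large }k.$$

*Proof.* Define the stages with $\alpha<\beta<1/2$. Two operations are available in consecutive regular stages numbered $j$ or later.

*Exact flooding.* One bit can be sent exactly over a link by repeating it for a whole stage. It reaches all agents in $N-1$ stages.

*List flooding.* Suppose that every agent has a message. For $N-1$ stages, each agent broadcasts all the pairs (source, message) that it holds, using Lemma 2.1. It adds the pairs from every decoded candidate, ignoring malformed or oversized candidates. After $h$ stages it holds at most $(NL_0)^h$ pairs. At the end it holds at most $L_1=(NL_0)^{N-1}$ pairs, including every true one. This works for messages of length up to a fixed positive multiple of $\Delta_j$.

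An epoch starting at stage $j$ has $j$ iterations. Put $h=\lfloor j/2\rfloor$. Agent $i$ starts with an empty table and with a candidate set $\mathcal C_i$ containing only the empty string. Iteration $s$ is as follows.

1. Agent $i$ adds $(w,\phi_i(w))$ to its table for every string $w$ that extends a member of $\mathcal C_i$ by fewer than $h$ bits and whose next position it owns.
2. The complete tables are list flooded.
3. For each selection of one received table per other agent, together with its own table, agent $i$ follows the answers from the empty string. The strings of length $sh$ obtained in this way form the new $\mathcal C_i$.

We always have $|\mathcal C_i|\le L_1^{N-1}$. A table therefore has $O(j^32^{j/2})$ bits. This is small enough for list flooding when $j$ is large, since $\Delta_j\ge2^{j-1}$.

By induction, selecting the true tables puts $\sigma[sh]$ in every $\mathcal C_i$. Every member of $\mathcal C_i$ is $i$-consistent. After the last iteration,
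$$\bigcap_i\mathcal C_i=\{\sigma[jh]\}.$$

To compute this intersection, the agents list flood their sets $\mathcal C_i$, written as strings of a common length $O(j^2)$. For each source, each receiver chooses at most $L_1^2$ positions that distinguish its candidates, and floods these positions exactly. The source then floods its bits at those positions exactly. This takes $O(\log j)$ stages and identifies every $\mathcal C_i$. Agent $i$ outputs $\xi_i(\sigma[jh])$ until the next epoch ends.

Each epoch starts afresh and follows a fixed schedule of $O(j)$ stages. At time $k$, the last completed epoch therefore has $j=\Omega(\ln k)$. For large $k$ all its stages are regular, and it yields $\Omega(\ln^2k)$ bits of $\sigma$. Lemma 3.1 completes the proof. ∎

### 3.4. Lower bounds

We construct well-conditioned problems in which every digit of the optimum depends on all agents and on all preceding digits.

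Consider the infinite tree whose nodes are the finite words over $\{0,\dots,N\}$. Agent $i$ has a label $\omega_i(v)\in\{0,1\}$ at each node $v$. The labels define a path: $v_0$ is the root, and $v_{m+1}$ is $v_m$ followed by the digit $\sum_i\omega_i(v_m)$.

Put $\rho_m=(16N)^{-m-1}$. For a node $v$ of depth $m$ and a digit $a$, define
$$
c_{v_0}=0,\qquad c_{va}=c_v+\frac{a\rho_m}{4N},\qquad I_v=[c_v-\rho_m,c_v+\rho_m].
$$
The intervals of the children of $v$ lie in the middle half of $I_v$. Distinct intervals at depth $m$ are at distance at least $2\rho_m$.

With $\psi(t)=\min\{1,\max\{0,2-2|t|\}\}$, let
$$
u_i(s)=\frac14\sum_v\omega_i(v)\,\rho_{|v|}\,\psi\Big(\frac{s-c_v}{\rho_{|v|}}\Big).
$$
The series converges uniformly. Each term has slope at most $1/2$ in absolute value, and the sloping parts of different terms do not overlap. Thus $u_i$ is $1/2$-Lipschitz, and $|u_i|\le\rho_0$. For $n=r=1$, set
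$$
g_i(x_i)=x_i,\qquad f_i(x_i,z)=\frac{x_i^2}{2}-\int_0^zu_i(s)\,ds.\tag{4}
$$
In higher dimensions, use the first coordinates in (4) and add half the squares of the other coordinates of $x_i$.

Writing $\bar u=\frac1N\sum_iu_i$, we have $\nabla f(\boldsymbol x)=\boldsymbol x-\bar u(\chi(\boldsymbol x))\mathbf 1_N$. The second term is $1/2$-Lipschitz in $\boldsymbol x$. Hence $f$ is $1/2$-strongly convex and $3/2$-smooth.

The point $s^*=\lim_mc_{v_m}$ lies in the middle half of every $I_{v_m}$. Therefore
$$\bar u(s^*)=\sum_m\frac{\rho_m}{4N}\sum_i\omega_i(v_m)=s^*,$$
and $\boldsymbol x^*=s^*\mathbf 1_N$. Assumption 2 holds whenever $\mu\le1/2$ and $l\ge2$. Any estimate of $s^*$ with error less than $\rho_m$ determines $v_m$.

For the next lemma, let the agents write on a common board. In one *round*, a predetermined proper subset of the agents writes at most $b$ bits in a fixed order. Each bit may depend on its writer's labels, on the board, and on public and private coins. The agents taking part in a round may thus interact freely.

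**Lemma 3.9.** Let all labels be independent and uniform, and let $D,H\ge1$ be integers. After $R$ rounds, the probability that agent 1 correctly outputs $v_{RD+H}$ is at most
$$R\sqrt{b\,2^{-D}}+2^{-H}.$$

*Proof.* See Appendix 6.4, which adapts the round elimination method of [13, 14]. ∎

**Theorem 3.10.** Let Assumption 1 hold, with $\mu\le1/2$ and $l\ge2$. For every algorithm, each of the following statements holds for some problem of the form (4) and some noise pattern of rate at most $\alpha$. The constant $C$ depends only on $\mathcal G,q,\alpha$.

i) If $\alpha>\alpha^*$, then $\|\boldsymbol x(k)-\boldsymbol x^*\|\ge\exp(-C\ln^2k)$ for all sufficiently large $k$.

ii) If $\alpha=\alpha^*$, then $\|\boldsymbol x(k)-\boldsymbol x^*\|\ge\exp(-C\ln^3k)$ for all sufficiently large $k$.

iii) If $\alpha\ge1/2$, then $\boldsymbol x(k)$ does not converge to $\boldsymbol x^*$.

*Proof.* **Step 1: the noise.** Put $k_0=0$, $k_1=3$ and $k_{j+1}=k_j+\lceil\varepsilon_jk_j\rceil$ for $j\ge1$. In case i), take $\varepsilon_j=\alpha/\alpha^*-1$. In case ii), take $\varepsilon_j=1/\ln k_j$.

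Divide each interval $(k_j,k_{j+1}]$ into consecutive *phases*, one for each set $S$ of Lemma 2.2 ii). The phase of $S$ has length within one of $y_S(k_{j+1}-k_j)$. During it, replace the symbols delivered on $\partial S$ by independent uniform symbols.

The number of phases up to time $k$ is $O(\ln k)$ in case i) and $O(\ln^2k)$ in case ii). For $k_j<k\le k_{j+1}$, a given link has been jammed at most $(1+\varepsilon_j)k/\nu+o(k)$ times. Each replacement alters the symbol with probability $p$, independently. By the strong law of large numbers, the noise almost surely has rate at most $\alpha$.

**Step 2: reduction to rounds.** Treat the replacement symbols as public coins. During the phase of $S$, the agents outside $S$ receive no information from $S$. They can therefore write all their transmissions for this phase on the board in one round. The agents in $S$ can then do the same in a second round.

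The execution up to time $k$ is thus simulated by $R$ rounds with $b=|\mathcal E|k\lceil\log q\rceil$, where $R$ is twice the number of phases.

**Step 3: the error.** Choose the labels at random, and put
$$D=\lceil\log(bR^2k^4)\rceil,\qquad H=\lceil2\log k\rceil.$$
By Lemma 3.9,
$$\Pr\big(|x_1(k)-s^*|<\rho_{RD+H}\big)\le2k^{-2}.$$
By the Borel–Cantelli lemma, almost surely the error is at least $\rho_{RD+H}=\exp(-O(R\ln k))$ for all large $k$. Any outcome for which this and Step 1 both hold proves i) or ii).

**Step 4: rate one half.** Take two problems (4) that differ only in the root label of agent 1. Their values of $x_2^*$ differ. Run the algorithm on both. On every link leaving agent 1, deliver in both executions the symbol of the first execution at odd times and that of the second at even times. Leave all other links intact.

Both noise patterns have rate at most $1/2$. By induction on time, every agent other than 1 has the same view in both executions. Agent 2 therefore fails to converge to its optimum in at least one of them. ∎

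**Remark 3.11.** The noise in i) and ii) can be generated without looking at the costs, the algorithm or the messages, by adding uniform symbols on a fixed schedule. Conditioning on the coins shows that these two bounds also hold almost surely for randomized algorithms.

## 4. ILLUSTRATION

Consider five agents and a quantizer with 21 levels, as in the experiment of [1]. Lemma 2.2 gives the following thresholds.

| Network | $\nu$ | $\alpha^*$ |
|---|---|---|
| Directed ring | $5$ | $4/21\approx19.0\%$ |
| Complete digraph | $5$ | $4/21\approx19.0\%$ |
| Bidirectional star or path | $8$ | $5/42\approx11.9\%$ |

Adding links to a ring does not raise the threshold, while a star has a lower threshold despite having more links. Enlarging the alphabet from two symbols to any finite size gains less than a factor of two.

The dependence on the graph comes from the need for repeated interaction. Suppose instead that the costs are described by finitely many bounded parameters on which $\boldsymbol x^*$ depends Lipschitz continuously. Flooding the digits of these parameters by Lemma 2.1 then gives linear convergence for all $\alpha<p/2$, on every strongly connected graph. Theorem 3.10 shows that smoothness and strong convexity alone do not permit this shortcut.

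## 5. CONCLUSION

We determined when quantized aggregative optimization can converge linearly under persistent adversarial errors. Under Assumptions 1 and 2, with $\mu\le1/2$ and $l\ge2$, this is possible exactly below the error rate $(1-1/q)/\nu(\mathcal G)$. Strictly between this rate and $1/2$, the optimal error is $\exp(-\Theta(\ln^2k))$, and from $1/2$ on convergence cannot be guaranteed. At the threshold itself, our bounds on the exponent differ by a factor of $\ln k$. Efficient decoding and the best convergence factor below the threshold remain open.

## 6. APPENDIX

### 6.1. Proof of Lemma 3.1

Put $\lambda=1-\mu/(2l)$ and $\delta_s=\mu\lambda^s/(2\sqrt N(l+2))$, and start from $\boldsymbol x^0=0$.

In iteration $s$, each agent announces an approximation of $g_i(x_i^s)$ with error at most $\delta_s$. Let $\hat\chi^s$ be their average. Each agent then announces an approximation of $\nabla_zf_i(x_i^s,\hat\chi^s)$ with error at most $\delta_s$. Let $\hat y^s$ be their average. The update is
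$$x_i^{s+1}=x_i^s-\frac1l\Big(\nabla_xf_i(x_i^s,\hat\chi^s)+\nabla g_i(x_i^s)\hat y^s\Big).$$
The bracket differs from $\nabla_{x_i}f(\boldsymbol x^s)$ by at most $l(l+2)\delta_s$. An exact gradient step contracts distances by $1-\mu/l$. Hence
$$\|\boldsymbol x^{s+1}-\boldsymbol x^*\|\le(1-\mu/l)\|\boldsymbol x^s-\boldsymbol x^*\|+\mu\lambda^s/2,$$
and induction gives $\|\boldsymbol x^s-\boldsymbol x^*\|\le l\lambda^s$.

In particular, $\|\boldsymbol x^s-\boldsymbol x^{s-1}\|=O(\delta_s)$. By Assumption 2, each vector to be announced lies within $C'\delta_s$ of the corresponding previous announcement, where $C'$ depends only on $N,\mu,l$. For $s=0$ this holds with the previous announcement taken to be zero.

A fixed number of bits therefore selects a suitable point from a $\delta_s$-net of this ball in $\mathbb R^r$. Insert dummy bits so that the agents speak in cyclic order, and extend the rules arbitrarily to strings that cannot occur. Let $\xi_i$ return the latest iterate determined by the string. Each iteration uses a fixed number of bits, which proves the lemma. ∎

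### 6.2. Proof of Lemma 3.2

Give $\mathcal S$ the uniform distribution. Encode a term whose conditional probability, given the preceding terms, is $\pi$ by a prefix codeword of length $\lceil\log(1/\pi)\rceil+1$. Along any member of $\mathcal S$, these lengths sum to at most $(C+2)T$.

At step $t$, append the $t$-th codeword to a queue and emit the first $b$ bits of the queue, padding with zeros if it empties. The decoder can parse this stream: if the $t$-th codeword ends in block $t$, the rest of that block is padding. It returns nothing if parsing fails or the $t$-th codeword is incomplete.

Each step that leaves the queue nonempty emits $b$ codeword bits. There are at most $(C+2)T/b\le\eta T$ such steps. ∎

### 6.3. Proof of Lemma 3.3

Choose all labels independently and uniformly. Fix a received sequence and a rooted subtree with $s$ edges, and compare each label with the received word at its depth. By Hoeffding's inequality, the probability of at most $(p-\eta)Bs$ disagreements is at most $e^{-2\eta^2Bs}$.

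There are at most $(d+1)^{2s}\le e^{\eta^2Bs}$ such subtrees, and $q^{BT}$ received sequences. Since $\eta^2A\ge\ln q$ and $e^{\eta^2B}\ge9$,
$$q^{BT}\sum_{s>AT}e^{-\eta^2Bs}<1.$$
Thus there is a labeling for which no subtree with more than $AT$ edges has so few disagreements with any received sequence.

Now add the paths to the listed nodes one at a time. Each contributes a terminal segment, whose fraction of disagreements is at most $p-\eta$. Their union has the same property, and so has at most $AT$ edges. This proves i).

For ii), every step at which the sender's node is unlisted ends an interval of steps with error fraction greater than $p-\eta$. Select such an interval for the last of these steps, and repeat among the steps preceding that interval. The selected intervals are disjoint and cover all unlisted steps. Their total length is at most $E/((p-\eta)B)$. ∎

### 6.4. Proof of Lemma 3.9

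We use induction on $R$. For $R=0$, condition on the coins and on all labels except those of agent 2. The output of agent 1 is then fixed, while $v_H$ is uniform on $2^H$ nodes.

Let $R\ge1$. By averaging, we may fix the coins. Let $i_0$ be an agent who is silent in the first round, and let $M$ be the transcript of that round. Let $U'$ be the labels of $i_0$ at depths less than $D$, and let $U$ be those of all other agents at these depths. For a node $v$ of depth $D$, let $Y_v$ consist of all agents' labels on the subtree rooted at $v$. Put $Y=Y_{v_D}$ and $Z=(U,U',M)$.

Given $U$, the node $v_D$ is a function of $U'$ and is uniform on a set of $2^D$ nodes. The variable $U'$ is independent of $(U,M,(Y_v)_v)$. The variables $Y_v$ are independent of each other and of $(U,U')$. Their mutual informations with $M$, conditional on any value of $U$, therefore sum to at most $b$. It follows that
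$$I(Y;Z)=I(Y;M\mid U,U')\le b\,2^{-D}.$$
By Pinsker's inequality, the joint law of $(Y,Z)$ is within total variation distance $\sqrt{b\,2^{-D}}$ of the product of its marginals. The marginal law of $Y$ is that of a fresh random labeling of the whole tree.

Each written bit depends only on its writer's labels and the preceding bits. Hence every event $\{Z=z\}$ is a product of conditions on the individual agents' labels. Conditional on $Z$, the agents' labelings remain independent.

We now construct a protocol with $R-1$ rounds for a fresh labeling $Y'$. The agents sample $Z$ with public coins, which determines $v_D$. Each agent places its part of $Y'$ on the subtree at $v_D$. It privately samples its other labels from their conditional law given $Z$ and this part, choosing arbitrarily where that law is undefined. The agents run the remaining rounds, and agent 1 deletes the first $D$ digits of its output.

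If $(Y',Z)$ had the joint law of $(Y,Z)$, conditional independence would make this experiment identical to the original one. Under the product law, the success probability decreases by at most $\sqrt{b\,2^{-D}}$. The induction hypothesis, at depth $(R-1)D+H$, completes the proof. ∎
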